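# Sharp Sample Sizes for Bayesian Optimization of Function Networks with Partial Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge gradient for function networks with partial evaluations (p-KGFN) is maximized through a nested sample average approximation with $I$ outer and $J$ inner samples. Buathong et al. (2024) proved that this approximation is consistent. We determine its worst-case error up to a constant factor. The answer depends on the largest ratio $p$ between a node's number of parents and the smoothness of its model. If $p<2$, the error is of order $I^{-1/2}+J^{-1/2}$. For a given network and smoothness bound, the constant is independent of the input dimension, the feasible sets, the number of observations and the noise level, which may be zero. If $p\ge2$, we find the exact dependence on the dimension, and the required sample size is always sublinear in it. Matching lower bounds hold for Matérn priors and apply to the quality of the selected evaluation. We also extend consistency to weaker hypotheses and show that the original hypotheses allow no rate.

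## 1. Introduction

Bayesian optimization (BO) uses a probabilistic model to decide where an expensive function should be evaluated next (Frazier, 2018). In manufacturing, simulation and machine learning pipelines, this function is often a network of simpler functions (Astudillo & Frazier, 2021). For example, a product assembled from two separately made parts has quality $f_3(f_1(x_1),f_2(x_2),x_3)$. Each setting $x_\ell$ may have hundreds of coordinates, yet only two uncertain numbers enter the assembly step.

Buathong et al. (2024) introduced p-KGFN to decide which single node of such a network to evaluate, and where. It is the expectation of the maximum of another expectation. They replace both expectations by averages over fixed base samples, which is known as sample average approximation (SAA). Their Theorem 1 states that the resulting optimal values and maximizers converge almost surely.

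That theorem does not say how many samples are needed. General SAA bounds ask for a number proportional to the dimension $d$ of the decision, and they require Lipschitz dependence on it. In noise-free BO even continuity can fail, because the posterior update has the form $0/0$ at previously observed inputs.

We show that the sample size is governed by the number of uncertain values entering each node. This paper makes four contributions:

1. We bound the SAA error uniformly over candidates, with no dependence on $d$ and no continuity in the decision. One draw of base samples serves all data sets that obey a common smoothness bound (Theorem 1).
2. We refine this bound for models that are Lipschitz in the decision, again allowing noise-free observations (Theorem 1).
3. We prove consistency under weaker hypotheses than Buathong et al., and show that their hypotheses imply no rate (Theorem 2).
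4. We prove matching lower bounds in $I$, $J$ and $d$. For $p>2$ and large $d$, no other choice of base samples improves the rate in $J$ (Theorem 3).

## 2. Related Work

**SAA in BO.** The closest result is Theorem 1 of Buathong et al. (2024). Buathong & Frazier (2025) speed up their method through cheaper candidate generation. Balandat et al. (2020) prove consistency and exponential tail bounds with unspecified constants. Their knowledge gradient theorem treats the case of an exact inner expectation. S. Yang et al. (2024) give a pointwise mean squared error bound $O(1/I+1/J)$ for nested look-ahead acquisition functions, and a uniform bound for a multilevel estimator, also with unspecified constants. Multilevel estimators reduce the total number of integrand evaluations, which is a separate question from the one studied here.

**Sample Complexity of SAA.** Classical bounds require about $d/\varepsilon^2$ samples for accuracy $\varepsilon$ (Kleywegt et al., 2002). Hu et al. (2020) obtain the same order for Lipschitz nested problems with shared inner samples, and Şen et al. (2026) treat deeper nesting. Liu & Tong (2024) remove the entropy factor for convex programs. The maximization of p-KGFN is not convex.

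**Entropy Methods.** For Hölder classes, the entropy estimates, the threshold at $p=2$ and the bump constructions are classical (Kolmogorov & Tikhomirov, 1959; Bakhvalov, 1959; Dudley, 1969). Nickl & Pötscher (2007) treat weighted norms on unbounded domains. Controlling a composition layer by layer appears in Maurer (2016) and Schmidt-Hieber (2020), and Z. Yang et al. (2020) cover classes of posterior standard deviations under positive regularization.

Without noise, a posterior standard deviation has kinks at the data, so it does not inherit the smoothness of the kernel. Lemma 3 handles this by combining Kolmogorov–Tikhomirov coding with Procrustes alignment (see Bhatia et al., 2019). Lemma 4 uses a projection adapted to the function being covered, an idea familiar from projective clustering (Bucarelli et al., 2023).

## 3. Problem Statement and Statistical Model

### 3.1 Problem Statement

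We use the setting of Buathong et al. (2024). Scalar functions $f_1,\dots,f_K$ sit, in topological order, on a directed acyclic graph with at least one edge. Node $\ell$ has parent set $\mathcal J(\ell)$ of size $m_\ell$ and reads the coordinates $\mathcal I(\ell)$ of a decision $x\in\mathbb X\subset\mathbb R^d$:
$$y_\ell(x)=f_\ell\big(y_{\mathcal J(\ell)}(x),x_{\mathcal I(\ell)}\big).$$
The objective is $y_K$. We abbreviate an input $(y,x_{\mathcal I(\ell)})$ of node $\ell$, where $y\in\mathbb R^{m_\ell}$, to $(y,x)$.

Fix a node $k$ and any nonempty set $\mathbb Z$ of its inputs. Evaluating node $k$ at $z\in\mathbb Z$ costs $c_k(z)\ge c_{\min}>0$.

### 3.2 Statistical Model

The nodes have independent Gaussian process priors with means $\mu_{0,\ell}$ and kernels $\Sigma_{0,\ell}$. Observations have Gaussian noise of variance $\lambda\ge0$. The current posterior means, kernels and standard deviations are $\mu_{n,\ell}$, $\Sigma_{n,\ell}$ and $\sigma_{n,\ell}$. Let $H_\ell$ be the reproducing kernel Hilbert space (RKHS) of $\Sigma_{0,\ell}$, with feature map $\phi_\ell(v)=\Sigma_{0,\ell}(\cdot,v)$.

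Let $s\ge1$ and $r=\lceil s\rceil-1$. For a $C^r$ map $\Psi$ from $\mathbb R^m$ to a Hilbert space, $\|\Psi\|_s$ is the least $M$ such that, for all $y,y'$,
$$\|\partial^a\Psi(y)\|\le M\quad(|a|\le r),\qquad \|\partial^a\Psi(y)-\partial^a\Psi(y')\|\le M|y-y'|_\infty^{s-r}\quad(|a|=r).$$
For $m=0$ it is the norm of the single value of $\Psi$.

**Assumption 1.** There are $B\ge1$ and $s_1,\dots,s_K\ge1$ such that $\|\phi_\ell(\cdot,x)\|_{s_\ell}\le B$ and $\|\mu_{n,\ell}(\cdot,x)\|_{s_\ell}\le B$ for all $\ell$ and all $x\in\mathbb X$.

This assumption concerns smoothness in the parents' outputs only. A Matérn kernel of noninteger smoothness $s>1$ satisfies the first inequality with $s_\ell=s$, and the squared exponential kernel does so for arbitrarily large $s_\ell$ (Lemma 7). For the second inequality, the reproducing property gives
$$\|\mu_{n,\ell}(\cdot,x)\|_{s}\le\|\mu_{0,\ell}(\cdot,x)\|_{s}+\|\mu_{n,\ell}-\mu_{0,\ell}\|_{H_\ell}\|\phi_\ell(\cdot,x)\|_{s}.$$
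The RKHS norm here is always finite. If $\lambda=0$ and $f_\ell-\mu_{0,\ell}\in H_\ell$, it is at most $\|f_\ell-\mu_{0,\ell}\|_{H_\ell}$, so one $B$ works for every design.

The next assumption is optional and is used only to refine the bound.

**Assumption 2.** We have $\mathbb X\subset[0,1]^d$. For some $\Lambda\ge3$, all the maps $\phi_\ell(y,\cdot)$ and $\mu_{n,\ell}(y,\cdot)$ are $\Lambda$-Lipschitz for $|\cdot|_\infty$.

## 4. The p-KGFN Acquisition Function and Its Estimator

Put $\tilde\sigma(v;z)=\Sigma_{n,k}(v,z)/\sqrt{\Sigma_{n,k}(z,z)+\lambda}$. We set $0/0=0$, since observing a known value changes nothing. A fantasy observation at $z$ with standardized value $u$ gives
$$\mu_{n+1,k}=\mu_{n,k}+u\,\tilde\sigma(\cdot;z),\qquad\sigma_{n+1,k}^2=\sigma_{n,k}^2-\tilde\sigma(\cdot;z)^2,$$
and leaves the other nodes unchanged. For $w\in\mathbb R^K$, define $y_K(u,w,x,z)$ by the recursion
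$$y_\ell=\mu_{n+1,\ell}(y_{\mathcal J(\ell)},x)+\sigma_{n+1,\ell}(y_{\mathcal J(\ell)},x)\,w_\ell .$$

Let $U\sim\mathcal N(0,1)$ and $W\sim\mathcal N(0,\mathrm{Id}_K)$, and let $\nu_n^*$ be the supremum of the current posterior mean of the objective. The acquisition function is
$$\alpha(z)=\frac{\mathbb E\beta(U,z)-\nu_n^*}{c_k(z)},\qquad\beta(u,z)=\sup_{x\in\mathbb X}\mathbb E\,y_K(u,W,x,z).$$
With mutually independent copies $U^{(i)}$ and $W^{(j)}$, the estimator of Buathong et al. is
$$\hat\alpha(z)=\frac1{c_k(z)}\Big(\frac1I\sum_{i=1}^I\sup_{x\in\mathbb X}\frac1J\sum_{j=1}^Jy_K(U^{(i)},W^{(j)},x,z)-\nu_n^*\Big).$$

We study the uniform error
$$\mathcal E_{I,J}=\sup_{z\in\mathbb Z}c_k(z)\,|\hat\alpha(z)-\alpha(z)|.$$
Write $\alpha^*=\sup\alpha$, $\hat\alpha^*=\sup\hat\alpha$ and $Z^*=\arg\max\alpha$. If $\hat\alpha(\hat z)\ge\hat\alpha^*-\varepsilon$, then
$$|\hat\alpha^*-\alpha^*|\le\frac{\mathcal E_{I,J}}{c_{\min}},\qquad\alpha^*-\alpha(\hat z)\le\frac{2\mathcal E_{I,J}}{c_{\min}}+\varepsilon.\tag{1}$$
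Under a growth condition $\alpha^*-\alpha(z)\ge a\operatorname{dist}(z,Z^*)^b$, this also bounds the distance from $\hat z$ to $Z^*$.

## 5. Error Bounds for the Maximization of p-KGFN

### 5.1 The Outer Expectation

The fantasy $u$ is a scalar, and the functions $\beta(\cdot,z)$ share a Lipschitz constant. A single one-dimensional Wasserstein distance therefore controls the outer error for all $z$. This distance is of order $I^{-1/2}$.

### 5.2 The Inner Expectation

Instead of covering the set of pairs $(x,z)$, we cover the node functions that these pairs can produce. Every posterior standard deviation is the norm of a Hilbert-valued map that is as smooth as $\phi_\ell$. We show that such norms have entropy $O(\varepsilon^{-m_\ell/s_\ell})$ despite their kinks. This leads to the quantities
$$p=\max_\ell\frac{m_\ell}{s_\ell},\qquad\chi(N)=\begin{cases}1,&p<2,\\ \log(1+N),&p=2,\\ N^{1/2-1/p},&p>2.\end{cases}$$

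### 5.3 Combining the Two Estimates

Our main result is proved in Appendix A.

**Theorem 1.** *Let Assumption 1 hold and put $N=J$. If Assumption 2 also holds, one may instead put $N=\min\{J,\,d\log(d\Lambda)\}$. There is a constant $C$, depending only on $K,B,s_1,\dots,s_K$, such that for all $I,J\ge1$ and $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\mathcal E_{I,J}\le C\Big(\sqrt{\frac tI}+\frac{\chi(N)+\sqrt t}{\sqrt J}\Big).\tag{2}$$
*For $N=J$, a single event of this probability gives (2) simultaneously for all $k$, $d$, $\mathbb X$, $\mathbb Z$, $\lambda$, priors and data sets that satisfy Assumption 1 on the given graph with the given $B,s_1,\dots,s_K$.*

By the last statement, base samples can be reused throughout a BO run for as long as $B$ remains valid, even though later data depend on them.

At a fixed confidence level, accuracy $\varepsilon$ needs only $I=O(\varepsilon^{-2})$. With $N_0=d\log(d\Lambda)$, the following inner sample sizes suffice.

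| Regime | Order of $J$ | Largest in-degree for Matérn 5/2 |
|---|---|---|
| $p<2$ | $\varepsilon^{-2}$ | at most 4 |
| $p=2$ | $\varepsilon^{-2}\log^2(1+\min\{N_0,1/\varepsilon\})$ | 5 |
| $p>2$ | $\min\{\varepsilon^{-2}N_0^{1-2/p},\ \varepsilon^{-p}\}$ | at least 6 |

The experiments of Buathong et al. use Matérn 5/2 kernels and at most three parents per node, which corresponds to the first row.

### 5.4 Models Without Smoothness

Continuity is enough for convergence, but not for a rate. The proof is in Appendix B.

**Theorem 2.** *(a) Suppose that, for each $\ell$, the families $\{\mu_{n,\ell}(\cdot,x)\}_{x\in\mathbb X}$ and $\{\phi_\ell(\cdot,x)\}_{x\in\mathbb X}$ are uniformly bounded and equicontinuous. Then, for every $\lambda\ge0$ and every $\mathbb Z$, we have $\mathcal E_{I,J}\to0$ almost surely as $\min\{I,J\}\to\infty$.*

*(b) For every positive sequence $a_J\to0$, there is a two-node model with compact $\mathbb X$ and $\mathbb Z$, unit costs, and bounded continuous prior means and kernels, such that $\hat\alpha^*-\alpha^*\ge a_J$ for all $I$, all $J$ and all values of the base samples.*

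Part (a) contains the theorem of Buathong et al. Indeed, bounded continuous prior means and kernels satisfy its hypothesis when $\mathbb X$ is compact. By (1), $\hat\alpha^*\to\alpha^*$, and $\alpha(\hat z)\to\alpha^*$ for maximizers $\hat z$. This gives $\operatorname{dist}(\hat z,Z^*)\to0$ when $\mathbb Z$ is compact and $\alpha$ is continuous, as they are in their proof.

## 6. Lower Bounds

An error in $\hat\alpha$ matters only if it changes the decision, so we state the lower bounds for the loss $\alpha^*-\alpha(\hat z)$. Consider the network in which $m\ge1$ roots feed one final node. Fix a noninteger $s>1$, so that $p=m/s$. A *Matérn instance* is a problem on this network with zero-mean Matérn priors of smoothness $s$ and finitely many noise-free observations.

**Theorem 3.** *There are $B,C,\gamma>0$, depending only on $m$ and $s$, with the following property. Let $I,J\ge1$, $d>m$, $\Lambda\ge C\sqrt d$ and $N=\min\{J,d\log(d\Lambda)\}$.*

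*(a) There is a Matérn instance with unit costs, satisfying Assumptions 1 and 2, on which, with probability at least $\gamma$, every maximizer $\hat z$ of $\hat\alpha$ satisfies*
$$\alpha^*-\alpha(\hat z)\ge\gamma\Big(\frac1{\sqrt I}+\frac{\chi(N)}{\sqrt J}\Big).$$

*(b) Suppose $d\log(d\Lambda)\ge CJ$, and give the base samples any joint distribution. There is a Matérn instance with $c_{\min}=1$, satisfying Assumptions 1 and 2, on which, with probability at least $1/2$, every maximizer satisfies $\alpha^*-\alpha(\hat z)\ge\gamma J^{-1/p}$.*

The proof is in Appendix C. Part (a) matches Theorem 1 in all three regimes, including the logarithms. For $p>2$, part (b) shows that quasi-Monte Carlo base samples cannot improve the dimension-free rate $J^{-1/p}$. For $p\ge2$ the extra loss comes from overfitting: the inner maximization adapts to the base samples, and an uninformative evaluation then appears valuable.

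## 7. Conclusion

We replaced the consistency theorem for p-KGFN with matching upper and lower bounds on the SAA error. If every node has fewer parents than twice its smoothness, the input dimension has no effect on the number of base samples needed.

The results have some limitations. The constant in Theorem 1 grows quickly with $K$, and we have not optimized it. The data enter through $B$, which may grow during a run if the observations are rough. The lower bounds are worst-case statements for two-layer networks and may use large data sets. Finally, we bound the sampling error and do not address the computation needed to maximize $\hat\alpha$. The sharp dependence on depth remains open.

## Appendix A. Proof of Theorem 1

Throughout, $C$ depends only on $K,B,s_1,\dots,s_K$ and may change between lines. Accuracies $\varepsilon,\delta$ lie in $(0,1]$ unless stated otherwise. A *$\delta$-partition* of a family, for a given seminorm, is a partition into sets of diameter at most $\delta$. Its *entropy* is the logarithm of the number of sets.

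Let $P$ and $Q$ be the laws of $W$ and $U$, and let $P_J$ and $Q_I$ be the empirical measures. The suprema below are suprema of continuous functions of the base samples, so they are measurable. Put
$$q=K+\max_\ell s_\ell,\qquad p_0=2-\frac1K,\qquad|g|_*=\sup_y\frac{|g(y)|}{(1+|y|_\infty)^q}.$$
If $\|\Psi\|_s\le M$, then both $\Psi$ and $\|\Psi(\cdot)\|$ are $M$-Lipschitz for $|\cdot|_1$. We establish six lemmas and then prove the theorem.

**Lemma 1.** *For each $\ell$ there is a linear contraction $T_\ell$ on $H_\ell$ such that $\psi_\ell=T_\ell\phi_\ell$ satisfies $\Sigma_{n,\ell}(v,v')=\langle\psi_\ell(v),\psi_\ell(v')\rangle$. For each $z$ there is $e_z$ with $\|e_z\|\le1$ such that*
$$\tilde\sigma(v;z)=\langle e_z,\psi_k(v)\rangle,\qquad\sigma_{n+1,k}(v)=\|(\mathrm{Id}-e_z\otimes e_z)^{1/2}\psi_k(v)\|.$$

*Proof.* Suppose a kernel equals $\langle\psi(v),\psi(v')\rangle$. Put $e=\psi(z)/\sqrt{\|\psi(z)\|^2+\lambda}$, or $e=0$ if the denominator vanishes. Conditioning at $z$ subtracts $\langle e,\psi(v)\rangle\langle e,\psi(v')\rangle$ from the kernel. This is the same as applying the contraction $(\mathrm{Id}-e\otimes e)^{1/2}$ to $\psi$. Start from $\phi_\ell$ and repeat for each observation. ∎

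**Lemma 2.** *Let $m<K$ and $aq>m$. Suppose that, for all $R\ge1$ and all $\delta$, a family of functions $\mathbb R^m\to[-1,1]$ has a $\delta$-partition for the supremum norm on $[-R,R]^m$ with entropy at most $CR^m\delta^{-a}$. Then it has an $\varepsilon$-partition for $|\cdot|_*$ with entropy at most $C'\varepsilon^{-a}$, where $C'$ depends only on $C,a,q,m$.*

*Proof.* The hypothesis extends to all $\delta>0$, because one set suffices when $\delta\ge2$. Take the common refinement of the partitions with $R=2^i$ and $\delta=\varepsilon2^{(i-1)q}$, for $i\ge0$. Only finitely many of these are nontrivial. If $i$ is the least index with $|y|_\infty\le2^i$, then $1+|y|_\infty\ge2^{i-1}$. Hence the refinement is an $\varepsilon$-partition for $|\cdot|_*$. Its entropy is at most a constant times $\varepsilon^{-a}\sum_i2^{i(m-aq)}$. ∎

**Lemma 3.** *Let $\mathcal N_\ell$ consist of all functions $y\mapsto\|\Psi(y)\|$, where $\Psi$ maps $\mathbb R^{m_\ell}$ into any real Hilbert space and $\|\Psi\|_{s_\ell}\le1$. Then $\mathcal N_\ell$ has an $\varepsilon$-partition for $|\cdot|_*$ with entropy at most $C\varepsilon^{-p}$.*

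*Proof.* Drop the index $\ell$. For $m=0$ the class is the interval $[0,1]$, so assume $m\ge1$. Divide $[-R,R]^m$ into at most $CR^m\delta^{-m/s}$ equal cubes of side $h\le\delta^{1/s}$. Order their centers $o_1,o_2,\dots$ so that consecutive cubes share a face.

*Local approximation.* Let $v(t)=(t^a)_{|a|\le r}\in\mathbb R^D$ be the vector of monomials. Taylor's theorem gives linear maps $A_i$ from $\mathbb R^D$ to the Hilbert space, with Frobenius norms $\|A_i\|_F\le C$, such that
$$\|\Psi(o_i+ht)-A_iv(t)\|\le C\delta\qquad(|t|_\infty\le3/2).\tag{3}$$
Define the matrix $E_i$ by $v(t+(o_{i+1}-o_i)/h)=E_iv(t)$. It does not depend on $\Psi$, and $\|E_i\|_F\le C$. By (3), $\|(A_{i+1}-A_iE_i)v(t)\|\le C\delta$ for $|t|_\infty\le1/2$. These vectors $v(t)$ span $\mathbb R^D$, so $\|A_{i+1}-A_iE_i\|_F\le C\delta$.

*Alignment.* We construct $D\times D$ matrices $M_i$ with
$$M_i^\top M_i=A_i^*A_i,\qquad\|M_{i+1}-M_iE_i\|_F\le\|A_{i+1}-A_iE_i\|_F.\tag{4}$$
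Take $M_1=(A_1^*A_1)^{1/2}$. Given $M_i$, put $L=M_iE_i$ and $S=(A_{i+1}^*A_{i+1})^{1/2}$. There are partial isometries $V,V'$ with $A_i=VM_i$ and $A_{i+1}=V'S$. By the singular value decomposition, there is an orthogonal $O$ such that $\operatorname{tr}(O^\top LS)$ equals the trace norm of $LS$. Since $V'^*V$ is a contraction,
$$\langle A_{i+1},A_iE_i\rangle_F=\operatorname{tr}(V'^*VLS)\le\operatorname{tr}(O^\top LS)=\langle OS,L\rangle_F.$$
Also $\|OS\|_F=\|A_{i+1}\|_F$ and $\|L\|_F=\|A_iE_i\|_F$. Expanding the squares shows that $M_{i+1}=OS$ satisfies (4).

*Counting.* Round the entries of $M_i$ to multiples of $\delta$, obtaining $\hat M_i$. There are at most $(C/\delta)^{D^2}$ possibilities for $\hat M_1$. Since $\|\hat M_{i+1}-\hat M_iE_i\|_F\le C\delta$, there are at most $C$ possibilities for $\hat M_{i+1}$ given $\hat M_i$.

By (3) and (4), $\|\Psi(o_i+ht)\|$ is within $C\delta$ of $|\hat M_iv(t)|_2$ on the $i$th cube. Grouping functions by the sequence $(\hat M_i)$ therefore gives a $C\delta$-partition with entropy at most $CR^m\delta^{-m/s}$. Rescale $\delta$ and apply Lemma 2 with $a=m/s\le p$. ∎

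The next lemma covers all possible fantasy updates without using continuity in $z$.

**Lemma 4.** *Let $m<K$, and let $\psi:\mathbb R^m\to H$ be bounded by $1$ and $1$-Lipschitz for $|\cdot|_1$. For $\|e\|\le1$ put $g_e=\langle e,\psi\rangle$ and $\sigma_e=(\|\psi\|^2-g_e^2)^{1/2}$. The unit ball of $H$ has a partition with entropy at most $C\varepsilon^{-p_0}$, on each set of which $g_e$ and $\sigma_e$ vary by at most $\varepsilon$ in $|\cdot|_*$.*

*Proof.* After adding one orthogonal direction to $H$, it suffices to consider unit vectors $e$. Then $\sigma_e(y)=\min_{|t|\le1}\|\psi(y)-te\|$, which is $1$-Lipschitz in $e$ and in $y$. Let $Y$ be a $\delta$-net of $[-R,R]^m$ for $|\cdot|_1$, with $|Y|\le(CR/\delta)^m$. It suffices to control both functions on $Y$ up to $C\delta$ with entropy $CR^m\delta^{-p_0}$. We can then apply Lemma 2 to each family and take the common refinement.

*The functions $g_e$.* Let $V$ be the span of the values of $\psi$ on a $\delta^{1/K}$-net of the cube, so that $\dim V\le CR^m\delta^{-m/K}$. Specifying the projection of $e$ onto $V$ to accuracy $\delta$ takes entropy at most $\dim V\cdot\log(C/\delta)\le CR^m\delta^{-1}$. On the cube, the component of $\psi(y)$ orthogonal to $V$ has norm at most $\delta^{1/K}$.

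We use the dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3) in the following form. Given $M$ vectors $v_i$ of norm at most $\rho$, the unit ball has a $\delta$-partition for $e\mapsto\max_i|\langle e,v_i\rangle|$ with entropy at most $C\rho^2\delta^{-2}\log(2M)$. For the orthogonal components on $Y$, this entropy is at most
$$C\delta^{2/K-2}\log(2|Y|)\le CR^m\delta^{-p_0}.$$
The common refinement $\Pi$ of these two partitions controls $g_e$ on $Y$ up to $2\delta$.

*The functions $\sigma_e$.* We may assume that $\psi$ is not identically zero on $Y$. Given $e$, choose $y_0\in Y$ to maximize $|g_e(y)|/\|\psi(y)\|$ among points with $\psi(y)\ne0$. Put $a=\psi(y_0)/\|\psi(y_0)\|$. Write $e=a\cos\theta+b\sin\theta$, with $\theta\in[0,\pi]$ and a unit vector $b\perp a$. The choice of $y_0$ gives
$$\sigma_e(y)\ge\|\psi(y)\|\sin\theta\qquad(y\in Y).$$
Label $e$ by $y_0$, by $\lfloor\theta/\delta\rfloor$, and by the set of $\Pi$ containing $b$. These labels have entropy at most $CR^m\delta^{-p_0}$.

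Suppose $e'=a\cos\theta'+b'\sin\theta'$ has the same label, and put $e''=a\cos\theta+b'\sin\theta$. On $Y$,
$$|\sigma_e^2-\sigma_{e''}^2|=|g_e-g_{e''}|\,|g_e+g_{e''}|\le4\delta\|\psi\|\sin\theta\le4\delta\sigma_e.$$
Thus $|\sigma_e-\sigma_{e''}|\le4\delta$. Since $\|e''-e'\|\le\delta$, we obtain $|\sigma_e-\sigma_{e'}|\le5\delta$ on $Y$. ∎

We now pass from nodes to networks. For $\tau\ge1$, let $\mathcal F_\tau$ consist of the maps $w\mapsto y_K$ defined by
$$y_\ell=a_\ell(y_{\mathcal J(\ell)})+b_\ell(y_{\mathcal J(\ell)})w_\ell,\qquad\|a_\ell\|_{s_\ell}\le\tau B,\quad b_\ell\in B\mathcal N_\ell.$$
Every such recursion satisfies
$$|y_\ell|\le B(\tau+|w_\ell|).\tag{5}$$
Let $\mathcal G_u=\{y_K(u,\cdot,x,z):x\in\mathbb X,\ z\in\mathbb Z\}$. By Lemma 1 and Assumption 1, $\mathcal G_u\subset\mathcal F_{1+|u|}$. Put $\omega(w)=1+|w|_\infty$ and $\kappa=q+K$.

**Lemma 5.** *(i) The functions $\beta(\cdot,z)$ are $C$-Lipschitz.*

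*(ii) Let $\tau=1+|u|$ and $G=C_0(\tau\omega)^\kappa$, for a sufficiently large constant $C_0\ge B$. For the norm $\sup_w|g(w)|/G(w)$, the class $\mathcal F_\tau$ has an $\varepsilon$-partition with entropy at most $C\varepsilon^{-p}$. Under Assumption 2, $\mathcal G_u$ also has one with entropy at most $C(d\log(2\Lambda/\varepsilon)+\varepsilon^{-p_0})$.*

*Proof.* (i) Replacing $u$ by $u'$ leaves the nodes before $k$ unchanged and moves $y_k$ by at most $B|u-u'|$. Each later node moves by at most $B\omega$ times the total movement of its parents. Hence $y_K$ moves by at most $C\omega^K|u-u'|$. Take the expectation over $W$ and then the supremum over $x$.

(ii) Consider two recursions whose corresponding node functions differ by at most $3\tau B\varepsilon$ in $|\cdot|_*$. By (5) and the Lipschitz bounds,
$$|y_\ell-y'_\ell|\le B\tau\omega\sum_{j\in\mathcal J(\ell)}|y_j-y'_j|+3\tau B\varepsilon\,\omega\,(1+B\tau\omega)^q.$$
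Induction gives $|y_\ell-y_\ell'|\le C\varepsilon(\tau\omega)^{q+\ell}$, and so $|y_K-y_K'|\le\varepsilon G$. It therefore suffices to partition the node functions.

For $\mathcal F_\tau$, Lemma 3 applies to each $b_\ell$. It also applies to each $a_\ell$, because $a_\ell+\tau B=|a_\ell+\tau B|\in2\tau B\mathcal N_\ell$.

For $\mathcal G_u$, divide $\mathbb X$ into at most $(2\Lambda/\varepsilon)^d$ sets of diameter at most $\varepsilon/\Lambda$, and choose a point $x_0$ in each. By Lemma 1, replacing $x$ by $x_0$ changes each node function by at most $\tau\varepsilon$, whatever $z$ is. For each $x_0$, group the vectors $e_z$ by applying Lemma 4 to $\psi_k(\cdot,x_0)/B$. Within a group, the two functions of node $k$ vary by at most $\tau B\varepsilon$. The total variation is at most $3\tau B\varepsilon$, as required. ∎

**Lemma 6.** *Let $\tau=1+|u|$. Put $\mathcal C_u=\mathcal F_\tau$ if $N=J$, and $\mathcal C_u=\mathcal G_u$ otherwise. Then $\Gamma(u)=\sup_{g\in\mathcal C_u}|(P_J-P)g|$ satisfies*
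$$\mathbb E\Gamma(u)\le C\tau^\kappa\chi(N)/\sqrt J.$$

*Proof.* For $M$ functions bounded in absolute value by a function $F$, symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E\max_g|(P_J-P)g|\le2\sqrt{2\,PF^2\,\log(2M)/J}.$$
Let $h_i\ge1$ be a nondecreasing sequence that bounds the entropies of $2^{-i}$-partitions of $\mathcal C_u$ in the norm of Lemma 5. Let $\pi_ig$ be a fixed representative of the set containing $g$, and put $\pi_0g=0$. There are at most $e^{2h_i}$ increments $\pi_ig-\pi_{i-1}g$, each bounded by $3\cdot2^{-i}G$. Also $|g-\pi_Lg|\le2^{-L}G$. Hence, for every $L\ge0$,
$$\mathbb E\Gamma(u)\le C\tau^\kappa\Big(2^{-L}+J^{-1/2}\sum_{i=1}^L2^{-i}\sqrt{h_i}\Big).$$

If $N=J$, take $h_i=C2^{ip}$. Letting $L\to\infty$ for $p<2$, and taking $L=\lceil p^{-1}\log_2J\rceil$ for $p\ge2$, gives the claim.

Otherwise $N=d\log(d\Lambda)$, and both partitions of Lemma 5 are available. Take
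$$h_i=C\min\{2^{ip},\,d(\log\Lambda+i)\}+C2^{ip_0}$$
and let $L\to\infty$. The term $2^{ip_0}$ contributes at most $C$ to the sum, because $p_0<2$. Split the rest at $i_0=\lceil p^{-1}\log_2N\rceil\le C\log(d\Lambda)$. The indices $i\le i_0$ contribute at most $C\chi(N)$. The others contribute at most $C2^{-i_0}\sqrt N\le CN^{1/2-1/p}\le C\chi(N)$. ∎

*Proof of Theorem 1.* Let $\Delta$ be the supremum of $|(Q_I-Q)g|$ over $1$-Lipschitz functions $g$, and put $S=Q_I\Gamma$. Lemma 5(i) and the inequality $|\sup a-\sup b|\le\sup|a-b|$ give
$$\mathcal E_{I,J}\le C\Delta+S.\tag{6}$$

Let $F_I$ be the empirical distribution function of the $U^{(i)}$, and let $\Phi$ be the standard normal one. Then $\Delta=\int|F_I-\Phi|$, so $\mathbb E\Delta\le I^{-1/2}\int\sqrt{\Phi(1-\Phi)}\le CI^{-1/2}$. Moreover, $\Delta$ is $I^{-1/2}$-Lipschitz in $(U^{(i)})_i$ for the Euclidean norm. By Gaussian concentration, with probability at least $1-e^{-t}$,
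$$\Delta\le C\sqrt{t/I}.\tag{7}$$

Put $\rho=\chi(N)/\sqrt J$ and $\tau(u)=1+|u|$. By Lemma 6 and (5), $\mathbb E\Gamma(u)\le C\min\{\tau^\kappa\rho,\tau\}$. This minimum is a $\kappa$-Lipschitz function of $u$, and its mean under $Q$ is at most $C\rho$. Therefore
$$\mathbb E[S\mid(U^{(i)})_i]\le C(\rho+\Delta).$$

Condition on $(U^{(i)})_i$ and put $\bar\tau=Q_I\tau\le2+\Delta$. By (5), replacing $W^{(j)}$ by $w'$ changes $S$ by at most $B(2\bar\tau+|W_K^{(j)}|+|w'_K|)/J$. The $j$th Doob martingale increment of $S$ is thus bounded by $C\bar\tau(1+|W_K^{(j)}|)/J$. Given the past, it is centered and sub-Gaussian with parameter $C\bar\tau/J$. Chernoff's bound shows that, with probability at least $1-e^{-t}$,
$$S\le C\big(\rho+\Delta+(1+\Delta)\sqrt{t/J}\big).$$
For $t\le J$, this bound, (6) and (7) prove (2).

For $t>J$, inequality (5) directly gives $\mathcal E_{I,J}\le C(1+\Delta+P_J|w_K|)$. By Gaussian concentration, $P_J|w_K|\le1+\sqrt{2t/J}$ with probability at least $1-e^{-t}$. Together with (7), this again proves (2).

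When $N=J$, the variables $\Delta$, $S$ and $P_J|w_K|$ depend only on the base samples, the graph, $B$ and $s_1,\dots,s_K$. This proves the simultaneous statement. ∎

## Appendix B. Proof of Theorem 2

*Proof of (a).* By Lemma 1, the functions $\mu_{n,\ell}$, $\tilde\sigma$ and $\sigma_{n+1,\ell}$ are bounded and equicontinuous in $y$, uniformly over $x$ and $z$. So (5) holds with $\tau=1+|u|$ and some $B$. Induction over the nodes shows that the maps $(u,w)\mapsto y_K(u,w,x,z)$ are uniformly equicontinuous on bounded sets.

After division by $(1+u^2)(1+|w|_2^2)$, these maps tend to zero uniformly at infinity. They are then uniformly equicontinuous on all of $\mathbb R^{1+K}$. By the Arzelà–Ascoli theorem, the two families
$$\Big\{w\mapsto\frac{y_K(u,w,x,z)}{(1+u^2)(1+|w|_2^2)}\Big\}_{u,x,z},\qquad\Big\{u\mapsto\frac{\beta(u,z)}{1+u^2}\Big\}_z$$
are totally bounded in the supremum norm.

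Suppose a family $\{g/F\}$ is totally bounded in this norm and $F>0$ is integrable. Applying the strong law to $F$ and to finite nets shows that the strong law holds uniformly over $g$. Hence both suprema in
$$\mathcal E_{I,J}\le\sup_z|(Q_I-Q)\beta(\cdot,z)|+Q_I(1+u^2)\cdot\sup_{u,x,z}\frac{|(P_J-P)y_K(u,\cdot,x,z)|}{1+u^2}$$
tend to zero almost surely, while $Q_I(1+u^2)\to2$. ∎

*Proof of (b).* Let $\mathbb X=[0,1]$. Choose continuous functions $\theta_{J,i}:[0,1]\to[0,1]$, for $J\ge1$ and $1\le i\le6^J$, with maximum $1$ and pairwise disjoint supports. Let the root output have a standard normal prior. Give the second node zero covariance and mean
$$\mu(y,x)=\sum_{J,i}2a_J\,\theta_{J,i}(x)\cos(2\pi i\,\Phi(y)).$$
The series converges uniformly, so $\mu$ is bounded and continuous. Take $k=2$, $\lambda=1$ and a single candidate. Since $\Phi(W_1)$ is uniform, $\nu_n^*=\alpha^*=0$.

By Dirichlet's simultaneous approximation theorem, some $1\le i\le6^J$ puts all $J$ numbers $i\,\Phi(W_1^{(j)})$ within $1/6$ of an integer. The corresponding cosines are at least $1/2$. Choosing $x$ with $\theta_{J,i}(x)=1$ gives $\hat\alpha^*\ge a_J$. ∎

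## Appendix C. Proof of Theorem 3

We first verify the smoothness of the kernel.

**Lemma 7.** *Let $s>1$ be noninteger. Suppose that, for every $x$,*
$$\Sigma_0((y,x),(y',x))=\int_{\mathbb R^m}\cos(\xi\cdot(y-y'))\,S(\xi)\,d\xi,\qquad0\le S(\xi)\le A(1+|\xi|)^{-2s-m}.$$
*Then $\|\phi(\cdot,x)\|_s$ is bounded by a constant depending only on $A,m,s$.*

*Proof.* Up to a real linear isometry, $\phi(y,x)$ is the function $\xi\mapsto e^{\mathrm i\xi\cdot y}$ in $L^2(S)$. Its derivatives of order at most $r<s$ exist and are bounded, by dominated convergence. For $|a|=r$ and $h=|y-y'|_2$,
$$\|\partial^a\phi(y,x)-\partial^a\phi(y',x)\|^2\le C\int_0^\infty\rho^{2r-2s-1}\min\{4,\rho^2h^2\}\,d\rho\le Ch^{2(s-r)},$$
because $0<s-r<1$. ∎

The Matérn kernel of smoothness $s$ satisfies this hypothesis with $A$ independent of $d$. With unit lengthscales, its feature map is $C$-Lipschitz for the Euclidean norm, as one sees by restricting it to lines. It is therefore $C\sqrt d$-Lipschitz for $|\cdot|_\infty$. From now on, constants depend only on $m$ and $s$, and $W$ denotes the first $m$ coordinates of the inner sample.

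The next lemma turns a smooth payoff into a Matérn instance. Call $f:\mathbb R^m\times[0,1]^M\to\mathbb R$ *admissible* if:

- it is $C^\infty$ in $y$ and affine in the switches $\eta\in[0,1]^M$;
- $\|f(\cdot,\eta)\|_s\le C$ for all $\eta$, and $f(\cdot,0)\ge0$;
- for some $y^\circ\in[0,16\pi]$, it vanishes whenever $y_1=y^\circ$.

For such $f$, define
$$V_0=\max_\eta\mathbb Ef(W,\eta),\qquad V_1=\mathbb E\max_\eta\mathbb E[f(W,\eta)\mid W_1],$$
$$\hat V_0=\max_\eta P_Jf(\cdot,\eta),\qquad\hat V_1=\frac1I\sum_i\max_\eta\frac1J\sum_jf(U^{(i)},W^{(j)}_2,\dots,W^{(j)}_m,\eta).$$

**Lemma 8.** *Let $d>m$ and $\Lambda\ge C\sqrt d$. There is an integer $M\ge\max\{1,\gamma d\log(d\Lambda)\}$ with the following property. For every admissible $f$ with at most $M$ switches, there is a sequence of Matérn instances with $k=1$ and $\mathbb Z=\{0,1\}$ that satisfy Assumption 1 with $B\le C$ and satisfy Assumption 2. Along this sequence, for any fixed costs and every value of the base samples,*
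$$\alpha(0)=0,\qquad c_1(1)\alpha(1)\to V_1-V_0,\qquad c_1(z)\hat\alpha(z)\to\hat V_z-V_0\quad(z=0,1).$$

*Proof.* Take $\mathbb X=\{0,1\}\times\{0\}^{m-1}\times[0,1]^{d-m}$. Root $\ell$ reads $x_\ell$, and the final node reads the last $d-m$ coordinates, denoted $\xi$. All lengthscales are one.

*The roots.* Roots $2,\dots,m$ have unit variance and no data. Root 1 has one observation, at $0$. Choose its output scale so that its posterior variance at $1$ is one. Choose the observed value so that it exceeds the posterior mean at $1$ by $y^\circ$. Both choices are bounded by $C$.

Since the final kernel is stationary, we may measure $y_1$ from that posterior mean. Then $x_1=0$ gives $y_1=y^\circ$. The decision $x_1=1$ gives $y_1=w_1$ if $z=0$, and $y_1=u$ if $z=1$. The candidate $z=0$ carries no information, so $\alpha(0)=0$.

*The switches.* For each integer $b\ge1$, there is a smooth curve $\mathbb R\to[0,1]^b$ with Lipschitz constant $C2^b$ that visits every vertex during $[0,1]$. Applying it to each coordinate of $\xi$ gives a map $\Theta$ into $[0,1]^M$, with $M=b(d-m)$, that reaches every vertex. Maximizing an affine function of $\Theta(\xi)$ over $\xi$ is thus the same as maximizing it over $\eta$.

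Since $f$ is bounded and affine in $\eta$, it is $C$-Lipschitz in $\eta$ for $|\cdot|_\infty$. So $f(y,\Theta(\cdot))$ is $C_12^b$-Lipschitz for some constant $C_1$. Take the largest $b$ with $C_12^b\le\Lambda/2$. Because $\Lambda\ge C\sqrt d$ with $C$ large, we have $b\ge1$ and $M\ge\gamma d\log(d\Lambda)$.

*The final node.* Let $\zeta$ be a smooth compactly supported function equal to one on $[-1,1]^m$. For $R\ge1$ put $F_R(y,\xi)=\zeta(y/R)f(y,\Theta(\xi))$. On $\mathbb R^m\times[0,1]^{d-m}$, this is the restriction of a smooth compactly supported function. It therefore belongs to the Matérn RKHS, which is a Sobolev space.

Observe $F_R$ along a dense sequence. The posterior means are orthogonal projections of $F_R$, and they converge to it in the RKHS. By Dini's theorem, the posterior standard deviations tend to zero uniformly on compact sets. Stop when the RKHS error is at most $1/R$ and the standard deviation is at most $1/R$ for $|y|_\infty\le R$.

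By Lemma 7, the RKHS error adds at most $C$ to the Hölder norm in $y$. It adds at most $C\sqrt d$ to the Lipschitz constant in $\xi$, and this is at most $\Lambda/2$ if the constant in the hypothesis is large enough. So both assumptions hold.

As $R\to\infty$, the final mean tends to $f(y,\Theta(\xi))$ and the final standard deviation tends to zero. Both stay bounded, and both converge uniformly for bounded $y$. The decisions with $x_1=0$ have limiting payoff zero, which is no better than that of $x_1=1$, $\eta=0$. The stated limits follow, using dominated convergence for the expectations. ∎

*Proof of Theorem 3(a).* By Lemma 8 and Fatou's lemma, it suffices to find an admissible $f$ for which $V_1-V_0$ has the required order and $\mathbb P(\hat V_0>\hat V_1)\ge\gamma$.

We use two standard facts. First, if $X$ is centered and $\mathbb EX^4\le C(\mathbb EX^2)^2$, Hölder's inequality gives
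$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\gamma\|X\|_2.\tag{8}$$
Second, for $S\ge0$, the Paley–Zygmund inequality gives $\mathbb P(S>\mathbb ES/2)\ge(\mathbb ES)^2/(4\,\mathbb ES^2)$.

*First construction.* Take $y^\circ=0$ and $f=\sin^2y_1+\delta\eta_0\sin y_1$. Then $V_1-V_0=\delta\,\mathbb E(\sin W_1)_+$, and $\hat V_0-\hat V_1\ge X-\delta$, where
$$X=P_J\sin^2w_1-Q_I\sin^2u.$$
The variable $X$ is centered, has variance of order $1/I+1/J$, and satisfies the fourth-moment condition. The two facts give $\mathbb P(X>\delta)\ge\gamma$ for $\delta=\gamma(I^{-1/2}+J^{-1/2})$. This proves (a) when $p<2$ or when $N$ is bounded by a constant.

*Second construction.* Let $p\ge2$, so that $m\ge3$. Let $L$ be the largest integer with $2^{(L+1)m}\le\min\{J,M\}$. Then $2^{Lm}\ge\gamma N$, so we may assume that $L$ exceeds any fixed constant.

Fix a nonzero smooth function $b$ with values in $[0,1]$ and compact support in $(0,1)^m$. Let $\bar y$ be $y$ with the sign of $y_2$ reversed. For $1\le l\le L$ and $v\in\{0,\dots,2^l-1\}^m$, put
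$$g_{l,v}(y)=b(2^ly-v)-b(2^l\bar y-v).$$
For some $\delta\le1$ to be chosen, define
$$f=\delta\eta_0\sin y_1+\sum_{l,v}2^{-ls}\eta_{l,v}\,g_{l,v}(y).$$

This uses at most $M$ switches. The functions at each level have disjoint supports, so the derivatives of order $j\le r+1$ of level $l$ are at most $C2^{l(j-s)}$. These bounds are summable over $l$ for $j\le r$. Also $\sum_l2^{l(r-s)}\min\{1,2^lh\}\le Ch^{s-r}$ for $h>0$, since $0<s-r<1$. Thus $f$ is admissible with $y^\circ=0$. Each $g_{l,v}$ is odd in $y_2$, so $V_0=0$ and $V_1=\delta\,\mathbb E(\sin W_1)_+$.

Put
$$A=J^{-1/2}\sum_{l=1}^L2^{l(m/2-s)},$$
and note that $\gamma\chi(N)/\sqrt J\le A\le1$. We have
$$\hat V_0\ge S:=\sum_{l,v}2^{-ls}(P_Jg_{l,v})_+.$$
Here $|g_{l,v}|\le1$, and $Pg_{l,v}^2$ is of order $2^{-lm}\ge1/J$. Hence (8) applies to each $P_Jg_{l,v}$ and gives $\mathbb ES\ge\gamma A$. Minkowski's inequality gives $\|S\|_2\le CA$. So $\mathbb P(S\ge\gamma_1A)\ge\gamma_1$ for some constant $\gamma_1\in(0,1]$.

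On the other side, $\hat V_1\le\delta+S'$, where
$$S'=\frac1I\sum_i\sum_{l,v}2^{-ls}\Big|\frac1J\sum_jg_{l,v}(U^{(i)},W_2^{(j)},\dots,W_m^{(j)})\Big|.$$
For fixed $u$ and $l$, at most $2^{l(m-1)}$ of the functions $g_{l,v}(u,\cdot)$ are nonzero. Each is centered and has second moment at most $C2^{-l(m-1)}$. Therefore
$$\mathbb ES'\le CJ^{-1/2}\sum_{l=1}^L2^{l(m/2-s)}2^{-l/2}\le CA/L.$$
The last step is Chebyshev's sum inequality, which applies because $m/2\ge s$.

Take $\delta=\gamma_1A/3$. For large $L$, Markov's inequality gives $\mathbb P(S'>\delta)\le\gamma_1/2$. Hence $\mathbb P(\hat V_0>\hat V_1)\ge\gamma_1/2$. Choosing whichever construction has the larger $\delta$ proves (a). ∎

*Proof of Theorem 3(b).* The eight intervals of radius one centered at $2\pi,4\pi,\dots,16\pi$ are disjoint. One of them contains an expected fraction at most $1/8$ of the numbers $W_1^{(j)}$. Call its center $y^\circ$. By Markov's inequality, with probability at least $3/4$ this interval contains at most half of these numbers.

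Take a smooth $\theta:\mathbb R\to[0,1]$ with $\theta(y^\circ)=0$ and $\theta=1$ outside that interval. Then $\mathbb E\theta(W_1)\ge1/2$, where $W$ still denotes a standard normal vector. Put $L=\lceil(2J)^{1/m}\rceil$. For $v\in\{0,\dots,L-1\}^m$, let $b_v(y)=b(Ly-v)$, with $b$ the bump function above, and let $a_v=\mathbb Eb_v(W)/\mathbb E\theta(W_1)$. Define
$$f=\eta_0\sin y_1+L^{-s}\sum_v\eta_v\big(a_v\theta(y_1)-b_v(y)\big).$$
This function is admissible, and it uses at most $M$ switches because $d\log(d\Lambda)\ge CJ$. It satisfies $|f|\le3$, $V_0=0$ and $V_1\ge\mathbb E(\sin W_1)_+$.

At least half of the $b_v$ vanish at all $J$ samples, and each $a_v$ is at least $\gamma L^{-m}$. Turning on exactly those switches gives $\hat V_0\ge\gamma_2L^{-s}$ with probability at least $3/4$, for some constant $\gamma_2\in(0,1]$.

Set $c_1(0)=1$ and $c_1(1)=4L^s/\gamma_2$. On that event, $\hat V_0/c_1(0)>3/c_1(1)\ge\hat V_1/c_1(1)$. By Lemma 8 and Fatou's lemma, a sufficiently late instance selects $\hat z=0$ with probability at least $1/2$. Its loss is then $\alpha(1)\ge\gamma L^{-s}$, which is at least a constant times $J^{-1/p}$. ∎
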